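\documentclass[10pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dL}{\textsf{dL}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ring}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tp}{\tilde p}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Stab}{Stab}
\DeclareMathOperator{\GAS}{GAS}
\DeclareMathOperator{\GES}{GES}
\DeclareMathOperator{\Cert}{Cert}
\DeclareMathOperator{\Trap}{Trap}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Complete Infinitary Stability Rules of Optimal Logical Complexity\\ for Polynomial Differential Equations}
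\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tan and Platzer specified the stability of ordinary differential equations (ODEs) in differential dynamic logic and derived sound Lyapunov proof rules for it. This paper determines what it takes to make such rules complete. For polynomial ODEs with rational coefficients, it gives sound and complete infinitary rules, with decidable premises, for general stability with arbitrary real arithmetic pre- and postconditions, for global asymptotic stability, and for global exponential stability. The main result is that the quantifier pattern of each rule is optimal, already at fixed degree:
\emph{i)} Lyapunov stability of an equilibrium is $\Pi^0_3$-complete in dimension four,
\emph{ii)} $\varepsilon$-stability, and hence general stability, is $\Pi^0_3$-complete in dimension three, and
\emph{iii)} global asymptotic and global exponential stability are respectively $\Pi^0_2$- and $\Sigma^0_2$-complete in dimension four.
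Consequently, no sound effective calculus proves all true stability statements, even if it is given every valid ODE safety formula with an open precondition as an axiom.
\end{abstract}

\section{Introduction}

A system is stable if it stays as close to its operating states as desired, provided that it is disturbed little enough. This requirement has three alternating quantifiers: \emph{for every} tolerance \emph{there is} a disturbance bound under which \emph{every} motion respects the tolerance. Lyapunov's method replaces all three by the search for one auxiliary function.

Tan and Platzer~\cite{TP21} carried this method into differential dynamic logic (\dL). Their most general result is the rule GLyap for \emph{general stability}, in which a precondition $P$ describes the disturbed states and a postcondition $R$ describes the desired ones. Stability of equilibria, stability of sets, and $\varepsilon$-stability are instances. They also derive rules for global asymptotic and global exponential stability. These rules are sufficient conditions. Two questions remain: which rules prove \emph{all} true stability statements, and how simple can such rules be?

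Recent work shows that stability of polynomial ODEs is undecidable~\cite{Korda,SLL}. This does not answer the second question. The reductions for Lyapunov stability in those papers produce a stable system exactly when a machine halts, and halting always has a finite proof. They therefore leave room for a complete calculus of finite stability certificates.

This paper answers both questions for polynomial ODEs with rational coefficients. It gives rules that are sound and complete, and whose premises are infinite families of decidable sentences of real arithmetic. It then proves that the pattern in which these premises are quantified cannot be simplified.
\begin{center}
\begin{tabular}{lccc}
\hline
Property & Pattern of premises & Complete for & Already in dimension\\
\hline
General stability, $\varepsilon$-stability & $\forall\exists\forall$ & $\Pi^0_3$ & 3\\
Stability of an equilibrium & $\forall\exists\forall$ & $\Pi^0_3$ & 4\\
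Global asymptotic stability & $\forall\exists$ & $\Pi^0_2$ & 4\\
Global exponential stability & $\exists\forall$ & $\Sigma^0_2$ & 4\\
\hline
\end{tabular}
\end{center}
Thus Lyapunov stability lies two levels above the halting problem, and none of the three quantifiers in its definition can be removed in general.

Section~\ref{sec:rules} presents the rules, which rest on classical approximation arguments. Section~\ref{sec:optimal} states the matching lower bounds, which are the main contribution, and their consequences for deductive verification. Section~\ref{sec:encoding} develops the construction behind them: one real variable can encode the solutions of a Diophantine equation through finitely many sines, and two angles suffice to generate all those sines in a polynomial ODE. All proofs are in Appendix~\ref{app:proofs}.

\section{Background: Stability Specifications and Computability}

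\paragraph{Syntax and Semantics.}
An ODE $x'=f(x)$ has $f\in\Q[x]^n$. The letters $P,R,I,B$ denote formulas of first-order real arithmetic with rational constants and free variables among $x$, as well as the sets they define. Real arithmetic is decidable~\cite{Tarski}. The \dL\ formula $[x'=f(x)]R$ holds at a point if the right-maximal solution from that point satisfies $R$ for as long as it exists~\cite{Platzer}. A formula is \emph{valid} if it holds everywhere. The open $\varepsilon$-neighborhood of $P$ in the Euclidean norm is $\U_\varepsilon(P)$, and $\dot v=\nabla v\cdot f$ is the Lie derivative of $v$.

\paragraph{Stability Specifications.}
General stability~\cite{TP21} is the formula
\[
\Stab(f,P,R)\equiv\forall\varepsilon{>}0\ \exists\delta{>}0\ \forall x\,\big(\U_\delta(P)\to[x'=f(x)]\,\U_\varepsilon(R)\big).
\]
The set $P$ is \emph{stable} if $\Stab(f,P,P)$ is valid. It is \emph{asymptotically stable} if, in addition, all solutions from some $\U_\delta(P)$ approach it. The case $P\equiv x=0$ concerns the origin. Following~\cite{TP21}, the origin is \emph{$\varepsilon$-stable}, for a constant $\varepsilon>0$, if $\Stab(f,x=0,\norm{x}<\varepsilon)$ is valid. Equivalently, for every $\gamma>\varepsilon$, all solutions that start close enough to the origin satisfy $\norm{x(t)}<\gamma$. This notion is due to Gao et al.~\cite{Gao}, who quantify over $\gamma\ge\varepsilon$.

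The origin is \emph{globally asymptotically stable}, written $\GAS(f)$, if it is stable and every solution converges to it. It is \emph{globally exponentially stable}, written $\GES(f)$, if there are $\alpha,\beta>0$ such that $\norm{x(t)}\le\alpha\norm{x(0)}\exp(-\beta t)$ along every solution. Both properties have \dL\ specifications~\cite{TP21}.

\paragraph{Arithmetical Hierarchy.}
A set $X\subseteq\N$ is $\Pi^0_n$ (respectively $\Sigma^0_n$) if it is defined from a decidable relation by $n$ alternating integer quantifiers beginning with $\forall$ (respectively $\exists$). Completeness for a class refers to many-one reductions. A $\Pi^0_n$-complete set is not $\Sigma^0_n$, and a $\Sigma^0_n$-complete set is not $\Pi^0_n$. For $W\subseteq\N^2$, let $W_e=\{n:(n,e)\in W\}$. The classical index set theorems~\cite[Ch.~IV]{Soare} give the following normal forms. If $X$ is $\Pi^0_3$, $\Pi^0_2$, or $\Sigma^0_2$, then there is a recursively enumerable (r.e.) set $W$ such that, respectively,
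\begin{equation}\label{eq:normal}
X=\{e:\N\setminus W_e\text{ is infinite}\},\qquad X=\{e:W_e\text{ is infinite}\},\qquad X=\{e:W_e\text{ is finite}\}.
\end{equation}

\section{Complete Proof Rules for Stability}\label{sec:rules}

This section first characterizes safety by a sequence of polynomials and then builds the stability rules. The indices $i,j,k,l$ range over positive integers.

\subsection{Safety Certificates}

Let $I$ be an open set of initial states and $B$ a set of bad states. Write $I_k$ for the set of points whose open ball of radius $1/k$ is contained in $I$.

\begin{definition}[Certificate]
A real polynomial $v$ is a \textbf{$k$-certificate} for $(f,I,B)$ if
\[
\forall x\,\Big(\norm{x}\le k\to(I_k\to v\le0)\land(B\to v\ge1)\land\dot v\le\tfrac1k\Big).
\]
\end{definition}

Unlike a Lyapunov function, a certificate may increase along solutions, but only slowly.

\begin{lemma}[Safety certificates]\label{lem:cert}
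There is a computable function $d(f,k)$ such that, for open $I$ and arbitrary $B$, the following are equivalent:
\begin{enumerate}
\item[i)] the formula $I\to[x'=f(x)]\lnot B$ is valid;
\item[ii)] for every $k$ there is a $k$-certificate for $(f,I,B)$;
\item[iii)] for every $k$ there is such a certificate of degree at most $d(f,k)$.
\end{enumerate}
\end{lemma}

Let $\Cert_k(f,I,B)$ say that a $k$-certificate of degree at most $d(f,k)$ exists. Quantifying over the coefficients makes this a sentence of real arithmetic, so it is decidable.

\subsection{General and Global Stability}

Global asymptotic stability needs a second kind of premise. Let $\Trap_{k,l}(f,v)$ be the sentence
\[
v(0)<0\ \land\ \forall x\left(\norm{x}\le l\to
\begin{array}{l}
(v\le0\to\norm{x}<1/k)\land(v\ge0\to\dot v<0)\land{}\\
(\norm{x}\le k\to v<1)\land(\norm{x}=l\to v>1)
\end{array}\right).
\]

\begin{theorem}[Complete stability rules]\label{thm:rules}
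For every $f\in\Q[x]^n$ and all real arithmetic formulas $P,R$ in the variables $x$, the following infinitary rules are sound and complete. That is, the condition above the line holds if and only if the conclusion is valid.
\begin{gather*}
\mathrm{GLyap}^\omega\quad
\frac{\text{for all $i$ there is $j$ such that for all $k$:}\quad\vdash\Cert_k\big(f,\ \U_{1/j}(P),\ \lnot\U_{1/i}(R)\big)}{\vdash\Stab(f,P,R)}\\[6pt]
\mathrm{GAS}^\omega\quad
\frac{\text{for all $k$ there are $l>k$ and $v\in\Q[x]$ with:}\quad\vdash\Trap_{k,l}(f,v)}{\vdash\GAS(f)}\\[6pt]
\mathrm{GES}^\omega\quad
\frac{\text{there is $j$ such that for all $k$:}\quad\vdash\Cert_k\big((f,-2y/j),\ y>j^2\norm{x}^2,\ y<\norm{x}^2\big)}{\vdash\GES(f)}
\end{gather*}
The last rule uses the ODE $x'=f(x),\ y'=-2y/j$ with a fresh scalar variable $y$.
\end{theorem}

By completeness, $\mathrm{GLyap}^\omega$ proves every parameter-free conclusion of GLyap. It does not require $P$ or $R$ to be closed or bounded, and it does not require $P\to R$.

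\begin{example}[Frictionless pendulum]
For $x_1'=x_2,\ x_2'=-x_1$ and $P\equiv R\equiv x=0$, take $j=2i$. The polynomial $v=(4i^2\norm{x}^2-1)/3$ has $\dot v=0$ and is a $k$-certificate for every $k$. Here a classical Lyapunov function settles all premises at once.
\end{example}

\section{Optimality of the Proof Rules}\label{sec:optimal}

This section shows that no shortcut like the one in the example exists in general.

\subsection{Exact Complexity}

A \emph{family on $\R^n$} is a polynomial map $f\in\Q[x_1,\dots,x_n,e]^n$. Substituting $e\in\N$ gives an ODE $x'=f_e(x)$ whose degree is bounded independently of $e$.

\begin{theorem}[Exact complexity of stability]\label{thm:main}
Let $X\subseteq\N$ and let $\varepsilon>0$ be rational.
\begin{enumerate}
\item[i)] $X$ is $\Pi^0_3$ iff $X=\{e:\text{the origin is stable for }f_e\}$ for some family on $\R^4$.
\item[ii)] $X$ is $\Pi^0_3$ iff $X=\{e:\text{the origin is $\varepsilon$-stable for }f_e\}$ for some family on $\R^3$.
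\item[iii)] $X$ is $\Pi^0_2$ iff $X=\{e:\GAS(f_e)\}$ for some family on $\R^4$.
\item[iv)] $X$ is $\Sigma^0_2$ iff $X=\{e:\GES(f_e)\}$ for some family on $\R^4$.
\end{enumerate}
The families can be chosen with $f_e(0)=0$ for all $e$. In particular, each of the four properties is complete for the stated class among ODEs of the stated dimension and of degree below some fixed bound.
\end{theorem}

Since $\varepsilon$-stability is an instance of general stability, Theorems~\ref{thm:rules} and~\ref{thm:main} show that general stability is $\Pi^0_3$-complete in dimension three, even when $P$ is a point and $R$ is a ball. No rule of Theorem~\ref{thm:rules} can be replaced by a sound and complete rule whose decidable premises are quantified in a shorter pattern, or in the dual pattern.

\begin{remark}
The fields constructed for \emph{i)} and \emph{ii)} have non-isolated equilibria, and no attempt is made to keep the degrees small. The fields are not homogeneous. For \emph{i)} this is unavoidable: by scaling, a homogeneous field needs only $i=1$ in $\mathrm{GLyap}^\omega$, so its stability is a $\Sigma^0_2$ property.
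\end{remark}

\subsection{Consequences for Deductive Verification}

\paragraph{Relative Incompleteness.}
The specification $\Stab$ is a quantified safety formula. One might therefore expect a calculus that is complete once safety questions are answered for free. This fails.

\begin{corollary}[Incompleteness relative to safety]\label{cor:incomplete}
Take any sound calculus with finite, effectively checkable proofs. Add as axioms all valid formulas $I\to[x'=f(x)]\lnot B$ with $I$ open, and all valid formulas $\GAS(f)$ and $\GES(f)$. The resulting calculus fails to prove stability of some stable equilibrium in $\R^4$, and fails to prove $\varepsilon$-stability of some $\varepsilon$-stable equilibrium in $\R^3$.
\end{corollary}

\paragraph{Disturbance Bounds.}
A proof by GLyap with a polynomial Lyapunov function lets one compute $\delta$ from $\varepsilon$ by real arithmetic. Some stable systems admit no such computation.

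\begin{corollary}[No computable disturbance bound]\label{cor:modulus}
There is $f\in\Q[x]^4$ with a stable origin for which no computable function $i\mapsto j(i)$ on the positive integers guarantees that $\norm{x(0)}<1/j(i)$ implies $\norm{x(t)}<1/i$ for all $t\ge0$.
\end{corollary}

\paragraph{Set Stability.}
For compact sets, the construction gives undecidability in dimension three.

\begin{theorem}[Stability of a circle]\label{thm:circle}
There is a circle $P\subseteq\R^3$ with the following property. For every r.e.\ set $X$, there is a family on $\R^3$ for which $P$ is stable iff $e\in X$, and another for which $P$ is asymptotically stable iff $e\notin X$.
\end{theorem}

\section{Encoding Arithmetic in ODEs}\label{sec:encoding}

This section provides the three lemmas from which Theorems~\ref{thm:main} and~\ref{thm:circle} are assembled.

\subsection{Diophantine Sets in One Variable}

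The first lemma is a variant of the one-variable codings of Richardson~\cite{Richardson} and Laczkovich~\cite{Laczkovich}. The features needed here are that sines are not nested and that each solution recurs at arbitrarily large arguments.

\begin{lemma}[Coding]\label{lem:coding}
Let $D\subseteq\N^3$ be r.e. There are functions $b_1(z),b_2(z)$ and $E(z,e)\ge0$, each a rational polynomial in $z,1/z,e$ and finitely many $\sin(\pi q)$ with $q\in\Q[z,1/z]$, such that for all $e\in\N$:
\begin{enumerate}
\item[a)] if $z\ge2$ and $E(z,e)\le1$, then some $(a_1,a_2,e)\in D$ satisfies $|b_h(z)-\pi a_h|\le1/4$ for $h=1,2$;
\item[b)] if $(a_1,a_2,e)\in D$, then $b_1\to\pi a_1$, $b_2\to\pi a_2$ and $E\to0$ along some sequence $z\to\infty$.
\end{enumerate}
\end{lemma}

\subsection{Generating Sines with Two Angles}

The usual way to remove a sine from an ODE adds two variables for it. The next lemma handles any number of sines with two angles $\theta,\varphi$. It uses variables $p=(p_1,p_2)$ and a parameter $e\ge0$ in one of two settings:
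\[
\text{\emph{local}: }\ p_1,p_2>0,\quad u=p_1p_2;\qquad\qquad
\text{\emph{global}: }\ p_1,p_2\ge0,\quad u=(2+p_1)(2+p_2).
\]
In both settings, put
\[
\Ring=\Q[p_1,p_2,e,1/u],\qquad \Lambda=2+p_1+p_2+e+1/u.
\]
A function is \emph{moderate} if its absolute value is bounded by a power of $\Lambda$, uniformly in any angles. Since $\Lambda\ge2$, such a power absorbs constant factors. A \emph{wave} is a polynomial over $\Ring$ in functions $\sin(\pi q)$ and $\cos(\pi q)$ with $q\in\Ring$. Waves and their derivatives are moderate. The functions of Lemma~\ref{lem:coding} become waves under $z=1/p_h$ in the local setting, and under $z=2+p_h$ in the global one. Dependence on $p$ and $e$ is often left implicit.

\begin{lemma}[Sampling]\label{lem:sampling}
Let $F_1(\psi),F_2(\psi)$ be real trigonometric polynomials in $\psi$, without constant term, whose coefficients are waves. Let $\nu\ge1$. There are smooth real functions $A(\theta)$, $\Delta(\theta)\ge1$, $H_1(\theta,\varphi)$, $H_2(\theta,\varphi)$, $2\pi$-periodic in the angles and moderate together with their first derivatives in all variables, such that for $h=1,2$:
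\begin{enumerate}
\item[a)] $\Delta$, $\Delta\,\partial_\theta A$ and $\Delta H_h$ are trigonometric polynomials in $\theta,\varphi$ with coefficients in $\Ring$;
\item[b)] the mean $\bar H_h(\psi)=\frac1{2\pi}\int_0^{2\pi}H_h(\theta,\psi+A(\theta))\,d\theta$ satisfies $|\bar H_h-F_h|\le\Lambda^{-\nu}$;
\item[c)] $A(0)=0$, and $|A(\theta)|\le\Lambda^{-\nu}$ for $|\theta|\le\pi/2$.
\end{enumerate}
\end{lemma}

During one turn of $\theta$, the angle $\varphi=\psi+A(\theta)$ is moved to each required phase, sampled there, and moved back. The offset $\psi$ plays two roles. For $\varepsilon$-stability it is itself the slowly moving state, which saves a dimension. For the other properties it is an unknown initial value whose influence must be removed, because stability concerns all initial states. The next lemma does this by letting $\psi$ drift like $-\sin\psi$ and sampling $\cos2\psi$, which equals $1$ at both rest points of that drift.

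\begin{lemma}[Averaging]\label{lem:averaging}
Let $G(p_1,p_2)$ be a wave and $g_1,g_2\in\Q$. There are $m\ge1$ and trigonometric polynomials $\Delta\ge1,V,\Theta,\Phi$ in $\theta,\varphi$ over $\Ring$, of degree at most $m$ in each angle, with the following property. Put $\mu=(p_1p_2)^m$ and consider
\begin{equation}\label{eq:system}
p_1'=p_1(g_1+\mu^2V),\qquad p_2'=g_2p_2,\qquad\theta'=\mu\Theta,\qquad\varphi'=\mu\Phi.
\end{equation}
There is a continuously differentiable function $\tp$ of $(p,e,\theta,\varphi)$ with $p_1/2\le\tp\le2p_1$ such that, along every solution with $p_1p_2>0$,
\begin{equation}\label{eq:drift}
(\log\tp)'=g_1+r_0+\mu^2\Delta\,\big(G(\tp,p_2)+r_1\big),\qquad|r_0|\le\tfrac14\Lambda^{-2m},\quad|r_1|\le\tfrac12.
\end{equation}
\end{lemma}

Equation~\eqref{eq:drift} holds pointwise, so it controls solutions for all times and all initial angles.

\section{Related Work}

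\paragraph{Deductive Verification of Stability.}
The specifications and the finite Lyapunov rules extended here are those of Tan and Platzer~\cite{TP21}. Completeness results for \dL\ cover semialgebraic invariants~\cite{PT20}, open properties of compact initial value problems~\cite{PQ24}, and robust safety over bounded time~\cite{PQ26}. Corollary~\ref{cor:incomplete} shows that stability has no finitary counterpart of these results. Lemma~\ref{lem:cert} combines familiar ideas: barrier certificates~\cite{PJ}, the relaxed derivative bound used for finite-time stochastic stability~\cite{Kushner}, and smoothing of a value function. A related converse theorem for stochastic finite-horizon safety is due to Xue~\cite{Xue}. Rule $\mathrm{GAS}^\omega$ is a direct consequence of Kurzweil's converse theorem~\cite{Kurzweil}. Stable systems without polynomial Lyapunov functions were already known~\cite{AKP,AE}. Such examples exclude particular kinds of certificate, whereas Theorem~\ref{thm:main} excludes every finite, effectively checkable kind.

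\paragraph{Undecidability of Stability.}
Arnold asked whether stability of polynomial ODEs is decidable. Da Costa and Doria~\cite{dCD} proved undecidability for right-hand sides containing non-polynomial elementary functions. The closest earlier results are those of Korda~\cite{Korda} and of Shevchenko, Liu, and Liu~\cite{SLL}. Korda reduces halting to Lyapunov stability of homogeneous polynomial fields. He reports undecidability in dimension five, and undecidability of global asymptotic and global exponential stability for inhomogeneous fields. Shevchenko, Liu, and Liu start from Diophantine equations and also use means over a torus. They prove that global asymptotic stability of homogeneous cubic fields is $\Sigma^0_1$-complete in large dimension, and that Lyapunov stability of such fields is $\Sigma^0_1$-hard. Theorem~\ref{thm:main} does not have their homogeneity or low degree. It determines the exact complexity of the unrestricted problems, which is strictly higher than $\Sigma^0_1$, and does so in lower dimension. The near-identity changes of variables used in the proofs come from classical averaging theory~\cite{SVM}.

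\section{Conclusion}

For polynomial ODEs with rational coefficients, general stability, global asymptotic stability, and global exponential stability have complete rules with polynomial certificates. These rules are necessarily infinitary, and their quantifier patterns are optimal already in dimension three or four. This paper does not classify attractivity or local asymptotic stability, and it does not settle whether Lyapunov stability of an equilibrium is decidable in dimensions two and three.

\appendix
\section{Proofs}\label{app:proofs}

This appendix proves the rules first, then the encoding lemmas, and finally the optimality results that depend on both.

\subsection{Proofs for the Complete Rules}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:cert}}]
Clearly \emph{iii)} implies \emph{ii)}. Assume \emph{ii)}, and suppose a solution has $x(0)\in I$ and $x(t)\in B$. Choose $k>t$ so large that $x(0)\in I_k$ and $\norm{x}\le k$ on $[0,t]$. A $k$-certificate gives $1\le v(x(t))\le t/k<1$, a contradiction. Hence \emph{ii)} implies \emph{i)}.

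Assume \emph{i)} and fix $k$. The cut-off field $F=\min(1,\max(0,k+1-\norm{x}))\,f$ equals $f$ on $\norm{x}\le k$. A common bound $L$ for $\norm{F}$ and its Lipschitz constant is computable from $f,k$. Its flow $\phi_t$ is complete, and each orbit segment is a point or a reparametrized orbit segment of $f$. So $\phi_{-t}(x)\notin I$ whenever $x\in B$ and $t\ge0$. Define
\[
g(x)=\max\big(0,1-k\operatorname{dist}(x,\R^n\setminus I)\big),\qquad
w(x)=\inf_{t\ge0}\Big(g(\phi_{-t}(x))+\frac t{4k}\Big),
\]
with $g=0$ if $I=\R^n$. Then $w=0$ on $I_k$ and $w=1$ on $B$. Since $0\le g\le1$, the infimum may be restricted to $t\le4k$. Thus $w$ is Lipschitz with constant $M=k\exp(4kL)$. Moreover $w(\phi_s(x))\le w(x)+s/(4k)$ for $s\ge0$, so $\nabla w\cdot F\le1/(4k)$ almost everywhere.

Let $w_\rho$ be the convolution of $w$ with a standard mollifier of radius $\rho$. Then
\[
|w_\rho-w|\le M\rho,\qquad\nabla w_\rho\cdot F\le\frac1{4k}+ML\rho.
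\]
Compute a rational $\rho>0$ with $M\rho,ML\rho\le1/(8k)$. The $C^2$ norm of $w_\rho$ has a bound computable from $f,k$. The tensor Bernstein polynomial of degree $N$ in each variable approximates a $C^2$ function on $[-k,k]^n$ in the $C^1$ norm, with error at most a computable constant times its $C^2$ norm divided by $\sqrt N$. Hence there is a polynomial $\bar w$, of degree bounded computably in $f,k$, with $|\bar w-w|\le1/4$ and $\nabla\bar w\cdot f\le1/(2k)$ on $\norm{x}\le k$. The polynomial $v=2\bar w-1/2$ is a $k$-certificate.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:rules}}]
By monotonicity of neighborhoods, it suffices to take $\varepsilon=1/i$ and $\delta=1/j$ in $\Stab$. The set $\U_{1/j}(P)$ is open, so Lemma~\ref{lem:cert} gives the claim for $\mathrm{GLyap}^\omega$.

By the same lemma, the premises of $\mathrm{GES}^\omega$ hold for a given $j$ iff $\norm{x(t)}^2\le y(0)\exp(-2t/j)$ whenever $y(0)>j^2\norm{x(0)}^2$. This is the exponential estimate with $\alpha=j$ and $\beta=1/j$. Every exponential estimate implies one of this form.

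Suppose $\Trap_{k,l}(f,v)$ holds. The set $\{\norm{x}\le l,\ v<0\}$ is a forward invariant neighborhood of the origin inside the ball of radius $1/k$. A solution from $\norm{x}\le k$ stays in $\{\norm{x}<l,\ v<1\}$. It must enter that neighborhood, because $\dot v$ has a negative maximum on the compact set $\{\norm{x}\le l,\ v\ge0\}$. As $k$ is arbitrary, $\mathrm{GAS}^\omega$ is sound.

Conversely, Kurzweil's theorem~\cite{Kurzweil} gives, for a globally asymptotically stable origin, a smooth, proper, positive definite $V$ with $\dot V<0$ away from the origin. Choose $0<c<\min_{\norm{x}\ge1/k}V$, then $c'>\max_{\norm{x}\le k}V$, and then $l>k$ with $V>c'$ on $\norm{x}=l$. The function $(V-c)/(c'-c)$ satisfies the conditions of $\Trap_{k,l}$. By compactness, these conditions are open in the $C^1$ topology on the ball of radius $l$, in which rational polynomials are dense.
\end{proof}

\subsection{Proofs for the Encoding}

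\begin{proof}[\textbf{Proof of Lemma~\ref{lem:coding}}]
By the Davis--Putnam--Robinson--Matiyasevich theorem~\cite{Mat} and the four squares theorem, there is $Q\in\Z[a_1,\dots,a_k,e]$ with the following property. For $a_1,a_2\in\Z$ and $e\in\N$, one has $(a_1,a_2,e)\in D$ iff $Q(a,e)=0$ for some $a_3,\dots,a_k\in\Z$. Let $d\ge1$ bound the degree of $Q$, and define the polynomial $Q^*(b_0,\dots,b_k,e)=b_0^dQ(b_1/b_0,\dots,b_k/b_0,e)$.

For an integer $L\ge1$ chosen below, put $\xi_j=z^{2^jL}$ for $1\le j\le k+1$, so that $\xi_{j+1}=\xi_j^2$. Define
\[
b_0=\xi_1\sin(\pi/\xi_1),\qquad b_j=\xi_j\sin(2\pi\xi_j)\quad(1\le j\le k),
\]
\[
E=z^{-2}\Big(e^2+\sum_{j=1}^{k+1}\xi_j^2\sin^2(\pi\xi_j)\Big)+Q^*(b_0,\dots,b_k,e)^2.
\]

\emph{a)} Write $\xi_j=n_j+\eta_j$ with $n_j\in\Z$ and $|\eta_j|\le1/2$. From $E\le1$ and $|\sin\pi\eta_j|\ge2|\eta_j|$, it follows that $e\le z$ and $|\eta_j|\le z/(2\xi_j)$. The integers
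\[
a_j=n_{j+1}-n_j^2=2\xi_j\eta_j-\eta_j^2-\eta_{j+1}
\]
are therefore $O(z)$. Expanding the sines gives $b_j=\pi a_j+O(z^3/\xi_1^2)$ and $b_0=\pi+O(1/\xi_1^2)$. Consequently
\[
Q^*(b,e)=\pi^dQ(a,e)+O(z^c/\xi_1^2),
\]
where $c$ and all implied constants depend only on $Q$. Fix $L$ so large that these errors are at most $1/4$ for all $z\ge2$. Then $\pi^d|Q(a,e)|\le5/4$, so the integer $Q(a,e)$ is zero.

\emph{b)} Extend $(a_1,a_2)$ to an integer zero $a$ of $Q(\cdot,e)$. Let $n_1\to\infty$ through the integers, put $n_{j+1}=n_j^2+a_j$, and define $z$ by $\xi_{k+1}=n_{k+1}$. The differences $\eta_j=\xi_j-n_j$ satisfy $\eta_{k+1}=0$ and $(\xi_j+n_j)\eta_j=a_j+\eta_{j+1}$. By descending induction, $\eta_j\to0$ and $\xi_j\eta_j\to a_j/2$ for $j\le k$. So $b_j\to\pi a_j$, $b_0\to\pi$, and every $\xi_j\sin(\pi\xi_j)$ stays bounded. Hence $E\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:sampling}}]
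Expand the waves into exponentials. Since there is no constant term in $\psi$, this gives
\[
F_h=\re\sum_{j\in J_h}\gamma_j\exp\big(\ii k_j(\psi+2\pi q_j)\big)
\]
with integers $k_j\ge1$, $q_j\in\Ring$, $\gamma_j\in\Ring[\ii]$, and $J_1\sqcup J_2=\{1,\dots,N\}$. Choose angles $\pi/2<t_1<\dots<t_{3N}<3\pi/2$ with rational sines and cosines. For a positive integer $a$ and $s=\Lambda^a$, define the Poisson kernels
\[
K_l(\theta)=\frac{2s}{d_l(\theta)},\qquad d_l(\theta)=1+\cos(\theta-t_l)+s^2\big(1-\cos(\theta-t_l)\big)\ge2.
\]
Each $K_l$ is positive, has integral $2\pi$ over a period, and is $O(1/s)$ outside any fixed neighborhood of $t_l$. Put
\[
\Delta=\prod_ld_l,\qquad A=\sum_{j=1}^Nq_j\int_0^\theta(K_{3j-2}-K_{3j}),\qquad H_h=\re\sum_{j\in J_h}\gamma_jK_{3j-1}(\theta)\exp(\ii k_j\varphi).
\]
These functions are periodic, they and their first derivatives are moderate, and \emph{a)} holds.

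In the following estimates, $c$ and the implied constants are independent of $a$. By concentration of the kernels, $A=O(\Lambda^c/s)$ on $[-\pi/2,\pi/2]$, and $A=2\pi q_j+O(\Lambda^c/s)$ on a fixed small neighborhood of $t_{3j-1}$. Outside that neighborhood, $K_{3j-1}=O(1/s)$. So the mean of $K_{3j-1}\exp(\ii k_jA)$ is $\exp(2\pi\ii k_jq_j)+O(\Lambda^c/s)$. Since the $\gamma_j$ are moderate, a sufficiently large $a$ gives \emph{b)} and \emph{c)}.
\end{proof}

Both uses of Lemma~\ref{lem:sampling} below work in the coordinate $\psi=\varphi-A$ and use the correctors
\[
C_h(\theta,\psi)=\int_0^\theta\big(\bar H_h(\psi)-H_h(\vartheta,\psi+A(\vartheta))\big)\,d\vartheta.
\]
These are periodic and moderate together with their first derivatives. They satisfy $\partial_\theta C_h=\bar H_h-H_h$.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:averaging}}]
Apply Lemma~\ref{lem:sampling} to $F_1=G\cos2\psi$ and $F_2=-\sin\psi$, with $\nu$ so large that $(1+2|G|)\Lambda^{-\nu}\le1/6$. Since $\cos2\psi+2\sin^2\psi=1$,
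\begin{equation}\label{eq:mean}
\big|\bar H_1-2G\sin\psi\,\bar H_2-G\big|\le1/6.
\end{equation}
Let $m\ge1$ bound the degrees in part \emph{a)} of that lemma. For positive integers $a\le b$ chosen below, put $\kappa=\Lambda^{-a}$ and
\[
V=\Delta H_1,\qquad\Theta=\Lambda^b\Delta,\qquad\Phi=\Lambda^b\Delta(\partial_\theta A+\kappa H_2).
\]
These have coefficients in $\Ring$. In the coordinates $(p,\theta,\psi)$, the derivative along~\eqref{eq:system} is
\[
\mu\Lambda^b\Delta\,\mathcal D+\sum_{h=1}^2p_h'\big(\partial_{p_h}-(\partial_{p_h}A)\partial_\psi\big),\qquad\text{where }\mathcal D=\partial_\theta+\kappa H_2\partial_\psi.
\]
Put $C=C_1-2G\sin\psi\,C_2$ and $\chi_0=C+(2G/\kappa)\cos\psi$. Direct differentiation gives
\[
H_1+\mathcal D\chi_0=\bar H_1-2G\sin\psi\,\bar H_2+\kappa H_2\,\partial_\psi C.
\]
Fix $a$ so that the last term has absolute value at most $1/6$. By~\eqref{eq:mean}, $|H_1+\mathcal D\chi_0-G|\le1/3$.

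Now put $\chi=\mu\Lambda^{-b}\chi_0$ and $\tp=p_1\exp\chi$. Then
\[
(\log\tp)'=g_1+\mu^2\Delta(H_1+\mathcal D\chi_0)+r_0,\qquad r_0=\sum_hp_h'\big(\partial_{p_h}\chi-\partial_{p_h}A\,\partial_\psi\chi\big).
\]
None of $p'$, $A$, $\chi_0$ depends on $b$. Hence $|\chi|,|r_0|\le b\Lambda^{c-b}$ for some $c$ independent of $b$. For large $b$ this gives $|\chi|\le1/2$, so that $p_1/2\le\tp\le2p_1$, and it gives the stated bound on $r_0$.

Finally, $p_1\partial_{p_1}G$ is moderate, and $\Lambda$ changes by at most a factor $2$ between $p_1$ and $\tp$. A further increase of $b$ therefore gives $|G(\tp,p_2)-G(p_1,p_2)|\le1/6$. This proves $|r_1|\le1/2$.
\end{proof}

\subsection{Proofs for Optimality}

The proofs share two auxiliary functions and two ways of passing to polynomial ODEs. Multiplying a vector field by a positive function preserves its oriented orbits; this is used throughout.

\paragraph{Auxiliary Functions.}
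Let $W\subseteq\N^2$ be r.e. Apply Lemma~\ref{lem:coding} to the r.e.\ set of all $(N,M,e)$ with $N\le M$ and $\{N,\dots,M\}\subseteq W_e$, and put
\[
T(z,y)=(y-b_1)(b_2-y)-(1+b_1^2+b_2^2)E.
\]
\begin{itemize}
\item[(T1)] If $n\notin W_e$, then $T(z,\pi n)\le-1$ for all $z\ge2$.
\item[(T2)] If $\{N,\dots,M\}\subseteq W_e$ and $M>N+2$, then there are arbitrarily large $z$ with $T(z,y)\ge1$ for all $y\in[\pi(N+1),\pi(M-1)]$.
\end{itemize}
For (T1), if $E>1$, use $(y-b_1)(b_2-y)\le(b_1^2+b_2^2)/2$. If $E\le1$, then $b_1,b_2$ are within $1/4$ of $\pi N,\pi M$ for an interval $[N,M]$ that omits $n$. They thus lie on the same side of $\pi n$, each at distance more than $1$. For (T2), along the sequence of Lemma~\ref{lem:coding}\emph{b)}, $T$ converges uniformly on the interval to $(y-\pi N)(\pi M-y)\ge\pi^2$.

Separately, apply Lemma~\ref{lem:coding} to $\{(n,0,e):n\in W_e\}$ and put $S(z)=b_1-(1+b_1^2)E$. If $E>1$, then $S\le-3/4$. The lemma therefore gives:
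\begin{itemize}
\item[(S1)] If $W_e$ is finite, then $S$ is bounded above on $z\ge2$. If $W_e$ is empty, then $S\le-3/4$ there.
\item[(S2)] If $n\in W_e$, then $\limsup_{z\to\infty}S(z)\ge\pi n$.
\end{itemize}

\paragraph{Coordinates on $\R^4$.}
Put $w_1=x_1+\ii x_2$, $w_2=x_3+\ii x_4$, $p_h=|w_h|^2$, $\theta=2\arg w_1$ and $\varphi=2\arg w_2$. Then $\norm{x}^2=p_1+p_2$. Where $p_1p_2>0$, system~\eqref{eq:system} is induced by
\begin{equation}\label{eq:cartesian}
w_1'=\tfrac12w_1(g_1+\mu^2V+\ii\mu\Theta),\qquad w_2'=\tfrac12w_2(g_2+\ii\mu\Phi).
\end{equation}
For $|k|\le m$, the function $p_1^m\exp(\ii k\theta)=w_1^{m+k}\bar w_1^{m-k}$ is a homogeneous polynomial of degree $2m$ in $x_1,x_2$. The same holds for $p_2$ and $\varphi$. So~\eqref{eq:cartesian} is polynomial in $x,e,1/u$ with rational coefficients. Multiplying it by a high power of $u$ gives a family on $\R^4$ that vanishes at the origin.

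In the local setting, take the power so high that all points with $p_1p_2=0$ are equilibria. This setting is used only with $g_1=g_2=0$. Then $p_2$ is constant, and $\Lambda^{-2m}\le\mu^2$, so~\eqref{eq:drift} yields
\begin{equation}\label{eq:sign}
\pm G(\tp,p_2)\ge1\quad\Longrightarrow\quad\pm(\log\tp)'\ge\mu^2/4.
\end{equation}

In the global setting, \eqref{eq:cartesian} is smooth on $\R^4$. On the invariant planes $p_1p_2=0$ it reduces to $w_h'=g_hw_h/2$, which is also its linearization at the origin. Since $u\ge1$, the multiplication only speeds solutions up.

\paragraph{Coordinates on $\R^3$.}
Put
\[
\omega=x_1+10+\ii x_2,\qquad w=1+x_3+\ii(|\omega|^2-100),\qquad\theta=2\arg\omega,\qquad\varphi=2\arg w.
\]
The pair $(\arg\omega,w)$ gives coordinates on the solid torus $|w|<2$. Prescribed velocities $\theta',w'$ are induced by
\begin{equation}\label{eq:three}
x_3'=\re w',\qquad\omega'=\frac\omega2\Big(\frac{\im w'}{|\omega|^2}+\ii\theta'\Big).
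\end{equation}
The functions $\exp(\ii\theta)=\omega^2/|\omega|^2$ and $\exp(\ii\varphi)=w^2/|w|^2$ are rational in $x$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
All four ``if'' directions follow from Theorem~\ref{thm:rules}, because each single premise is decidable. For the converse directions, choose $W$ as in the corresponding normal form~\eqref{eq:normal}.

\medskip\noindent\emph{i) Stability.}
Use Lemma~\ref{lem:averaging} in the local setting with $g_1=g_2=0$ and $G=T(1/p_2,1/p_1)$, and pass to $\R^4$.

Let $n\ge1$ with $n\notin W_e$. Consider a solution with $\norm{x(0)}^2<1/(2\pi n)$ and $p_1p_2>0$. It has $\tp(0)<1/(\pi n)$ and $p_2\le1/2$. By (T1) and~\eqref{eq:sign}, $\tp$ never reaches $1/(\pi n)$. Hence $\norm{x(t)}^2\le2\tp+p_2<1/n$ for all $t$. Solutions with $p_1p_2=0$ are constant. If $e\in X$, then $n$ can be arbitrarily large, so the origin is stable.

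If $e\notin X$, then $W_e$ contains all integers from some $N$ on. For large $M$, choose $z\ge M$ by (T2), and start with $p_2=1/z$ and $p_1=2/(\pi(M-1))$. Then $\tp(0)$ lies between $1/(\pi(M-1))$ and $1/(\pi(N+1))$. By~\eqref{eq:sign}, $\tp$ reaches the upper end of this interval in finite time. The initial points tend to the origin as $M\to\infty$, while $N$ is fixed. So the origin is unstable.

\medskip\noindent\emph{ii) $\varepsilon$-Stability.}
By rescaling $x$, it suffices to treat $\varepsilon=20$. Apply Lemma~\ref{lem:sampling} in the local setting with $\nu=2$, $F_2=0$, and
\[
F_1(\psi)=\cos\psi\,\Big((1-b_1\sin\psi)(b_2\sin\psi-1)-(1+b_1^2+b_2^2)E\sin^2\psi\Big),
\]
where $b_1,b_2,E$ are those of $T$, evaluated at $z=1/p_2$. This has no constant term, since it is the $\psi$-derivative of a polynomial in $\sin\psi$. Note that $F_1(-\pi)=1$, and that $F_1=\cos\psi\,\sin^2\psi\ T(z,1/\sin\psi)$ when $\sin\psi\ne0$.

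Fix $p_1=1$ and write $p$ for $p_2$, so that $1/\Lambda\le p$. With $\kappa=\Lambda^{-a}$, consider
\[
p'=0,\qquad\theta'=\Delta/\kappa,\qquad\varphi'=\Delta\,\partial_\theta A/\kappa+\Delta H_1.
\]
Lift the angles to real numbers along solutions, and put $\psi=\varphi-A$ and $\tilde\psi=\psi+\kappa C_1$. Then $d\psi/d\theta=\kappa H_1$, and so $d\tilde\psi/d\theta=\kappa(\bar H_1(\psi)+\kappa H_1\partial_\psi C_1)$. The functions $H_1,C_1,\partial_\psi C_1,F_1,\partial_\psi F_1$ are moderate and independent of $a$. For large $a$, therefore,
\begin{equation}\label{eq:psi}
\frac{d\tilde\psi}{d\theta}=\kappa\big(F_1(\tilde\psi)+r\big),\qquad|r|\le p,\qquad|\tilde\psi-\psi|\le p,\qquad\Big|\frac{d\tilde\psi}{d\theta}\Big|\le\frac p{4\pi}.
\end{equation}
By Lemma~\ref{lem:sampling}\emph{c)}, $|\varphi-\tilde\psi|\le2p$ whenever $\theta$ is within $\pi/2$ of $2\pi\Z$.

Transfer this system to $\R^3$ by~\eqref{eq:three}, with $p=(|w|^2-1)^2$ and $w'=\ii\varphi'w/2$. Multiplying by a high power of $p|\omega|^2|w|^2$ gives a family on $\R^3$ that vanishes on the torus $|w|=1$. This torus contains the origin, where $\omega=10$ and $w=1$. Every nearby torus $|w|=\text{const}$ with $p>0$ is invariant, and on it $\theta$ increases without bound. Write $\psi_n=\arcsin(1/(\pi n))$ for $n\ge1$.

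Suppose $e\in X$, and let $\gamma>20$. Take a large $n\notin W_e$. By (T1), $F_1(\psi_n)\le-1/(2\pi^2n^2)$ for all $0<p\le1/2$. A nonconstant solution that starts close enough to the origin has $p$, $\theta(0)$ and $\tilde\psi(0)$ as small as desired. By~\eqref{eq:psi} and $F_1(-\pi)=1$, it keeps $\tilde\psi\in(-\pi,\psi_n)$ forever. Now estimate $\norm{x}^2=|\omega-10|^2+x_3^2$ in two cases.
\begin{itemize}
\item If $\theta$ is farther than $\pi/2$ from $2\pi\Z$, then $|\cos\arg\omega|\le1/\sqrt2$. With $|\omega|^2\le102$ and $|x_3|\le3$, this gives $\norm{x}^2\le211+20\sqrt{51}<400$.
\item Otherwise $\varphi\in[-\pi-2p,\psi_n+2p]$, and
\[
\norm{x}^2\le2(|\omega|^2+100)+x_3^2=400+2\im w+(\re w-1)^2.
\]
For $|w|=1$ and $\arg w\in[-\pi/2,0]$, the right side is at most $400$, because $0\le1-\re w\le-\im w\le1$. By continuity, it is less than $\gamma^2$ when $n$ is large and $p$ is small.
\end{itemize}
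So the origin is $20$-stable.

Suppose $e\notin X$, so that $W_e$ contains all integers from some $N$ on. For large $M$, (T2) gives $z>(4\pi^2M^2)$ such that, with $p=1/z$,
\[
F_1\ge\frac1{2\pi^2M^2}>2p\qquad\text{on }[\psi_{M-1},\psi_{N+1}].
\]
Start at $\arg\omega=0$, $\arg w=\psi_{M-1}/2$ and $|w|^2=1+\sqrt p$. These points tend to the origin as $M\to\infty$. Since $A$ and $C_1$ vanish at $\theta=0$, one has $\tilde\psi(0)=\psi_{M-1}$. By~\eqref{eq:psi}, $\tilde\psi$ reaches $\psi_{N+1}$. After a further increase of $\theta$ by at most $4\pi$, the number $\omega$ is real and negative. At that time $|\varphi-\psi_{N+1}|\le3p$, and
\[
\norm{x}\ge10+|\omega|\longrightarrow10+\sqrt{100+\sin(\psi_{N+1}/2)}>20\qquad(M\to\infty).
\]
So the origin is not $20$-stable.

\medskip\noindent\emph{iii) Global asymptotic stability.}
Use Lemma~\ref{lem:averaging} in the global setting with $g_1=g_2=-1$ and $G=p_2-S(2+p_1)$. Work in the time scale of~\eqref{eq:cartesian}, where $p_2(t)=p_2(0)\exp(-t)$. The origin is stable by linearization, and solutions with $p_1p_2=0$ converge to it. Consider the other solutions.

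If $W_e$ is infinite, (S2) gives $z>2+\tp(0)$ with $S(z)\ge p_2(0)+1$. By~\eqref{eq:drift}, $\tp$ never reaches $z-2$, so the solution is bounded. Then $\mu\to0$ while $\Delta$ and $G$ stay bounded. Eventually $(\log\tp)'\le-1/2$, so the solution converges to the origin.

If $W_e$ is finite, (S1) gives $S\le S_0$ for some $S_0\ge1$. Start with $p_2(0)=3(S_0+2)$. For $t\le1$, one has $p_2\ge S_0+2$, hence $G\ge2$ and $p_1p_2\ge\tp$. So $(\log\tp)'\ge\tp^{2m}-2$. If $\tp(0)$ is large, the solution blows up before time $1$. This unbounded orbit refutes $\GAS(f_e)$.

\medskip\noindent\emph{iv) Global exponential stability.}
The derivative of $S$ is bounded by a polynomial in $z$ and $e$ on $z\ge2$. So there is an integer $c\ge1$ such that $S$ varies by at most $1$ on $[z,z+z^{-c}]$ whenever $z\ge\max(2,e)$. Use Lemma~\ref{lem:averaging} in the global setting with
\[
g_1=-2,\qquad g_2=-1,\qquad G=(2+p_2)^{c+2}\big(p_2S(2+p_2)-p_1-1\big).
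\]
Again work in the time scale of~\eqref{eq:cartesian}.

If $W_e$ is finite, let $S\le S_0$ with $S_0\ge1$. Whenever $\tp\ge S_0p_2>0$, one has $G(\tp,p_2)\le-1$, and so $(\log(\tp/p_2))'<0$. Therefore $\tp(t)\le\max(\tp(0),S_0p_2(0))\exp(-t)$, and
\[
\norm{x(t)}^2\le5S_0\norm{x(0)}^2\exp(-t).
\]
This estimate also holds on the planes $p_1p_2=0$, and it survives the speed-up to $f_e$. So $\GES(f_e)$ holds.

If $W_e$ is infinite, fix $\Gamma\ge2$. By (S2), choose $z\ge\max(4,e)$ with $S(z)\ge\Gamma+3$ and $\exp z>2\Gamma$. Start with $p_1=p_2=z-2+z^{-c}$. For $0\le t\le z^{-c-1}$, the value $2+p_2$ stays in $[z,z+z^{-c}]$, where $S\ge\Gamma+2$. During this time, as long as $1\le\tp\le\Gamma p_2$, one has $\mu\ge1$ and $G(\tp,p_2)\ge3z^{c+2}$, hence $(\log\tp)'\ge z^{c+2}$.

Initially $\tp\ge p_2(0)/2\ge1$. If $\tp\le\Gamma p_2$ held throughout, then $\tp$ would grow by the factor $\exp z>2\Gamma$, which is impossible. So at some time in this interval $\tp>\Gamma p_2\ge\Gamma p_2(0)/2$, and then $\norm{x}^2\ge\Gamma\norm{x(0)}^2/8$. As $\Gamma$ is arbitrary, no constant $\alpha$ works in any time scale.
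\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:incomplete}}]
Openness of $I$ is decidable. By Lemma~\ref{lem:cert} and Theorem~\ref{thm:rules}, the added axioms form a union of a $\Pi^0_1$, a $\Pi^0_2$ and a $\Sigma^0_2$ set, and hence a $\Sigma^0_3$ set. This class is closed under bounded universal and unbounded existential quantification, so the set of provable formulas is $\Sigma^0_3$.

Apply Theorem~\ref{thm:main}\emph{i)} or \emph{ii)} to a $\Pi^0_3$-complete $X$. The parameters with a provable specification form a $\Sigma^0_3$ set, which is contained in $X$ by soundness. It cannot equal $X$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:modulus}}]
Take the family of Theorem~\ref{thm:main}\emph{i)} for a $\Pi^0_3$-complete $X$. That a given program computes a total function on the positive integers is a $\Pi^0_2$ statement. That all its outputs are correct disturbance bounds for $f_e$ is $\Pi^0_1$, by Lemma~\ref{lem:cert}. So the parameters with a computable bound form a $\Sigma^0_3$ subset of $X$, which must omit some $e\in X$.
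\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:circle}}]
Let $P$ be the circle $w=0$. Put $W_e=\{1\}$ for $e\in X$ and $W_e=\emptyset$ otherwise. Apply Lemma~\ref{lem:averaging} in the local setting with $g_1=g_2=0$ and $G=\mp2S(1/p_1)$, and fix $p_2=1$. Transfer~\eqref{eq:system} to $\R^3$ by~\eqref{eq:three}, with $p_1=|w|^2$ and $w'=\frac w2(p_1'/p_1+\ii\varphi')$. Multiplying by a high power of $|\omega|^2|w|^2$ gives a family that vanishes on $P$. The sets $p_1<\rho$ for $\rho>0$ form a neighborhood basis of $P$.

If $e\in X$, then $S(z)\ge1$ for arbitrarily large $z$, by (S2). If $e\notin X$, then $S(z)\le-3/4$ for all $z\ge2$, by (S1). Now use~\eqref{eq:sign}.

Take $G=-2S$. For $e\in X$, there are arbitrarily small levels that $\tp$ cannot cross upwards, so $P$ is stable. For $e\notin X$, the value $\tp$ rises to $1/2$ from every smaller positive value, so $P$ is unstable.

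Take $G=2S$. For $e\notin X$, the value $\tp$ decreases to $0$ from every value in $(0,1/2]$, so $P$ is asymptotically stable. For $e\in X$, there are arbitrarily small levels that $\tp$ cannot cross downwards, so no solution starting outside $P$ approaches $P$.
\end{proof}

\end{document}
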